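# A Short Analysis of Alternating Minimization for Structured Multi-Response Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

In a multi-response linear model with unknown noise covariance, the coefficients are commonly fitted by alternating between covariance estimation and constrained weighted least squares. Chen and Banerjee proved, without resampling, that the error of this procedure decreases geometrically to a statistical floor from any feasible start, and that the floor has the oracle order from a good start. We give a short proof of both theorems. One relative matrix inequality replaces their separate estimates for the design, the noise and the residual covariance. One bound on the score, applied to two sets of weight matrices, then gives the two theorems. Talagrand's comparison inequality is the only uniform deviation theorem that we quote; Mendelson's theorem on product processes is no longer needed. The proof also lowers the dependence of the sample size on the Gaussian width $w$ from $w^4/m$ to $w^2$, where $m$ is the number of responses.

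## 1 Introduction

Suppose that we observe $n$ independent copies $(X_i,y_i)$ of a pair satisfying

$$y=X\theta_*+\eta,\qquad \eta=\Sigma_*^{1/2}\tilde\eta .\tag{1}$$

Here $X\in\mathbb R^{m\times p}$, the noise $\tilde\eta\in\mathbb R^m$ is centered and isotropic, and both $\theta_*$ and $\Sigma_*\succ0$ are unknown. A function $f$, possibly non-convex, describes the structure of $\theta_*$ and determines the feasible set $\mathcal R=\{\theta: f(\theta)\le f(\theta_*)\}$. Write $\mathbb E_n$ for the sample average. One round of alternating minimization (AltMin) sends $\theta$ to $\theta^+$, where

$$\hat\Sigma(\theta)=\mathbb E_n(y-X\theta)(y-X\theta)^\top,\qquad \theta^+\in\operatorname*{argmin}_{\theta'\in\mathcal R}\ \mathbb E_n\big\|\hat\Sigma(\theta)^{-1/2}(y-X\theta')\big\|^2 .\tag{2}$$

The iterates $\hat\theta_{(t+1)}=\hat\theta_{(t)}^+$ all use the same data.

Procedures of this kind go back to Oberhofer and Kmenta [12]. Jain and Tewari [5] gave finite-sample bounds, and Chen and Banerjee [1] treated structures described by norms. Both analyses draw a fresh sample in each round. Chen and Banerjee [2] then removed resampling and proved that, with high probability,

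$$\|\hat\theta_{(T)}-\theta_*\|\le e_{\min}+\rho_n^T\big(\|\hat\theta_{(0)}-\theta_*\|-e_{\min}\big),\qquad \rho_n\le\tfrac12 .\tag{3}$$

Their Theorem 1 has $e_{\min}=O((m+w)/\sqrt n)$ for any feasible start, where $w$ is the Gaussian width of the feasible directions. Their Theorem 2 has $e_{\min}=O(w/\sqrt n)$ for a good start. We know of no other proof of these results. The related analyses in [4, 9] treat regression models in which the responses share one feature vector.

We prove both theorems with the same dependence of the error on every parameter, under weaker conditions on $n$. The bounds hold simultaneously for all admissible starting points, including those computed from the data. No result of [2] is used.

Section 2 explains the simplification and identifies the borrowed ideas. Section 3 states the guarantees, and Section 4 concludes. Complete proofs follow in the supplementary material.

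## 2 Strategy for a Shorter Proof

The proof in [2] passes an error back and forth between the two steps of AltMin, using a specially designed distance between covariance matrices. It controls two restricted eigenvalues, the sample covariance of the noise, and two noise–design interactions. For a good start, the second interaction is split into three further terms. These estimates rest on three uniform deviation theorems: Talagrand's comparison inequality, Mendelson's theorem on product processes [10], and a bound for sample covariance matrices.

We use two random quantities and only the first of these theorems. Three changes make this possible.

**The residual is kept whole.** We compare the empirical and population second moments of $c\eta-Xu$ in the positive semidefinite order, for all scalars $c$ and feasible directions $u$. Taking $c=0$ gives restricted eigenvalues, taking $u=0$ gives the noise covariance, and taking $c=1$ gives $\hat\Sigma(\theta)$. A relative inequality can be inverted directly. We therefore need no distance between covariance matrices and no separate perturbation analysis of $\hat\Sigma(\theta)^{-1}$.

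**A shifted square root replaces the product theorem.** A centered empirical average of squares $Q_t$ need not have sub-Gaussian increments, but $\sqrt{16+Q_t}$ does under a suitable normalization. This follows from Bernstein's inequality and Cauchy–Schwarz.

**One score bound covers both initializations.** We bound the score uniformly over a deterministic set of weight matrices in terms of the width of that set. For an arbitrary start, the set is a ball. For a good start, it is a thin neighborhood of a Lipschitz image of the feasible directions. In the second case we normalize by a fixed number, which avoids the perturbation estimates for ratios of matrices to their norms in [2].

From [2] we keep the use of uniform bounds, the basic inequality for least squares, conditioning on the noise, and the comparison of empirical weights with a Lipschitz family of population weights. The square-root argument adapts an idea of Schechtman [13] and of Liaw, Mehrabian, Plan and Vershynin [8]. They proved that $\|Ax\|-\sqrt n\|x\|$ has sub-Gaussian increments, for Gaussian and for isotropic sub-Gaussian matrices $A$ respectively. The shift lets us dispense with linearity and isotropy. The resulting estimate, Lemma S.2, is known from dedicated chaining arguments [6, 11], [3, Theorem 5.5]; we prove it here.

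## 3 Statistical Guarantees

### 3.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|Y\|_{\psi_2}=\sup_{q\ge1}q^{-1/2}\|Y\|_{L_q}$. The extreme eigenvalues of $\Sigma_*$ are $\sigma_*^-\le\sigma_*^+$. The constants $C,C_*,C_0,C_1$ are absolute, and $C$ may change from line to line. As in [2], the minimum in (2) is assumed to be attained.

**Definition 1 (error sets and width)** Let $\mathcal K=\{c(\theta-\theta_*):c\ge0,\ \theta\in\mathcal R\}$. Let $\mathcal C$ and $\mathcal S$ be its intersections with the unit sphere and the unit ball. The Gaussian width of a set $\mathcal A$ of vectors or matrices is $w(\mathcal A)=\mathbb E\sup_{a\in\mathcal A}\langle g,a\rangle$, with $g$ standard Gaussian.

We exclude the trivial case $\mathcal R=\{\theta_*\}$ and abbreviate $w=w(\mathcal S)$. The supremum over $\mathcal S$ is the positive part of the supremum over $\mathcal C$, and the latter is at least $\langle g,u_0\rangle$ for a fixed $u_0\in\mathcal C$. Hence

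$$\max\{1/3,\ w(\mathcal C)\}\le w\le w(\mathcal C)+1 .\tag{4}$$

We make two assumptions.

**(A1)** There are $\kappa$ and $0<\mu^-\le\mu^+$ such that, for all unit vectors $u\in\mathbb R^p$ and $v\in\mathbb R^m$,
$$\mu^-\le\mathbb E(v^\top Xu)^2\le\mu^+,\qquad \|v^\top Xu\|_{\psi_2}\le\kappa\sqrt{\mu^+}.$$

**(A2)** The noise $\tilde\eta$ is centered, isotropic and independent of $X$, and $\|v^\top\tilde\eta\|_{\psi_2}\le\tau$ for all unit vectors $v$.

Condition (A1) follows at once from Definition 3 of [2]. The independence in (A2) is part of their model and is invoked in the proof of their Lemma S.6. The design need not be centered. Put

$$K=\max\Big\{1,\ \tau,\ \kappa\sqrt{\tfrac{\mu^+}{\mu^-}}\Big\},\qquad M=\max\Big\{K^4,\ \kappa^2\Big(\frac{\mu^+}{\mu^-}\Big)^2\frac{\sigma_*^+}{\sigma_*^-}\Big\},$$

$$e_0=\sqrt{\frac{\sigma_*^-}{\mu^+}},\qquad \chi_n=\frac{\kappa\sqrt{\mu^+}}{\mu^-\sqrt{n\operatorname{Tr}\Sigma_*^{-1}}}.$$

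### 3.2 Arbitrary Initializations

**Theorem 1 (any feasible start)** *Assume (A1), (A2) and $n\ge C_0M\max\{m,\,w^2(\mathcal C)\}$. Let $\alpha=C_1\chi_n\,(m+w(\mathcal C))$ and*

$$\rho_n=\frac{\alpha}{e_0},\qquad e_{\min}=\frac{\alpha}{1-\rho_n}.\tag{5}$$

*Then $\rho_n\le1/4$. With probability at least $1-2e^{-m}$, the matrix $\hat\Sigma(\theta)$ is invertible for all $\theta\in\mathcal R$, and (3) holds for all $\hat\theta_{(0)}\in\mathcal R$ and all $T\ge0$.*

### 3.3 Good Initializations

**Theorem 2 (oracle rate)** *Assume (A1), (A2) and*

$$n\ge C_0M\max\Big\{w^2(\mathcal C),\ \frac{m^3}{w^2(\mathcal S)},\ m^2\Big\}.$$

*Let $\alpha=C_1\chi_n\,w(\mathcal S)$, and define $\rho_n$ and $e_{\min}$ by (5). Then $\rho_n\le1/4$. With probability at least $1-2\exp(-\min\{m,w^2(\mathcal S)\})$, inequality (3) holds for all $T\ge 0$ and all $\hat\theta_{(0)}\in\mathcal R$ with $\|\hat\theta_{(0)}-\theta_*\|\le e_0$. On the same event, these iterates satisfy $\|\hat\theta_{(T)}-\theta_*\|\le\alpha$ for every $T\ge1$.*

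**Remark:** These statements contain Theorems 1 and 2 of [2]. The values in (5) are the bounds in their (31)–(32) and (34)–(35), without their extra factor $1+\delta_n$. Their sample size conditions imply ours, because their prefactor is at least $M$, $w(\mathcal C)\le w(\mathcal S)$, and $w^2(\mathcal C)\le\max\{m,w^4(\mathcal C)/m\}$. For $s$-sparse parameters and bounded $M$, Theorem 1 needs $n\gtrsim m+s\log p$ in place of $n\gtrsim m+(s\log p)^2/m$.

**Remark:** As observed in [2], the two theorems can be combined. Suppose that the sample size condition of Theorem 2 holds and that both events occur. Theorem 1 gives $\|\hat\theta_{(t)}-\theta_*\|\le e_0/3+4^{-t}\|\hat\theta_{(0)}-\theta_*\|$. Every feasible start therefore enters the ball of radius $e_0$ about $\theta_*$ after logarithmically many rounds, and attains the oracle rate one round later.

## 4 Conclusions

The resampling-free guarantees for AltMin follow from a relative bound on residual second moments and a uniform bound on the score. Both are short consequences of Talagrand's comparison inequality. The initialization determines only how large a set of weight matrices the score bound must cover.

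---

# Supplementary Material

## S1 Preliminaries

We quote four standard facts. Throughout, $q\ge1$ and all processes have continuous sample paths.

**Talagrand's comparison** ([14, Theorem 2.4.1] with [3, Theorem 3.2]). If $\mathcal T$ is a bounded subset of a Euclidean space and $\|Z_t-Z_s\|_{\psi_2}\le L\|t-s\|$ on $\mathcal T$, then

$$\Big\|\sup_{s,t\in\mathcal T}|Z_t-Z_s|\Big\|_{L_q}\le CL\big(w(\mathcal T)+\sqrt q\operatorname{diam}\mathcal T\big).\tag{S.1}$$

The process need not be centered.

**Bernstein's inequality** (the moment form of [15, Proposition 5.16]). For $n$ independent copies of a pair $(G,H)$ of real random variables,

$$\|(\mathbb E_n-\mathbb E)GH\|_{L_q}\le C\|G\|_{\psi_2}\|H\|_{\psi_2}\big(\sqrt{q/n}+q/n\big).\tag{S.2}$$

**Hoeffding's inequality** ([15, Lemma 5.9]). Independent centered random variables satisfy $\|\sum_iY_i\|_{\psi_2}^2\le C\sum_i\|Y_i\|_{\psi_2}^2$.

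**Symmetrization** ([7, Lemma 6.3]). For independent centered processes $Y_i(t)$ and independent uniform signs $\xi_i$, the $L_q$ norm of $\sup_t|\sum_iY_i(t)|$ is at most twice that of $\sup_t|\sum_i\xi_iY_i(t)|$.

We pass from moments to probabilities by Markov's inequality, $\mathbb P(|Y|>e\|Y\|_{L_q})\le e^{-q}$.

## S2 Deterministic Analysis

**Definition S.1 (distortion and score)** The distortion $D$ is the least nonnegative number such that

$$(1-D)\,\mathbb Ezz^\top\preceq\mathbb E_nzz^\top\preceq(1+D)\,\mathbb Ezz^\top\quad\text{for all } z=c\eta-Xu,\ \ c\in\mathbb R,\ u\in\mathcal K.\tag{S.3}$$

The score of a matrix $\Lambda\in\mathbb R^{m\times m}$ is $N(\Lambda)=\sup_{h\in\mathcal S}\mathbb E_n\,\tilde\eta^\top\Lambda Xh$.

The score is nonnegative and positively homogeneous. For $u=\theta-\theta_*$, write

$$\Sigma(\theta)=\mathbb E(\eta-Xu)(\eta-Xu)^\top=\Sigma_*+\mathbb E(Xu)(Xu)^\top .$$

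**Lemma S.1 (one round)** *Suppose that $D\le1/2$. Let $\theta\in\mathcal R$ and $r=\|\theta-\theta_*\|/e_0$. Then $W=\hat\Sigma(\theta)^{-1}$ exists, and*

$$\frac{\Sigma_*^{-1}}{2(1+r^2)}\preceq W\preceq2\Sigma_*^{-1},\qquad \|\theta^+-\theta_*\|\le\frac{4N(\Sigma_*^{1/2}W)}{\mu^-\operatorname{Tr}W}.\tag{S.4}$$

*Proof:* By (A1), $\Sigma_*\preceq\Sigma(\theta)\preceq\Sigma_*+\mu^+e_0^2r^2I\preceq(1+r^2)\Sigma_*$. Apply (S.3) with $c=1$ and invert to obtain the first claim.

Let $h=\theta^+-\theta_*\in\mathcal K$. Then

$$\tfrac12\mu^-\|h\|^2\operatorname{Tr}W\le\mathbb E_n(Xh)^\top W(Xh)\le2\,\mathbb E_n\,\eta^\top WXh\le2\|h\|\,N(\Sigma_*^{1/2}W).$$

The first inequality holds because (S.3) with $c=0$ gives $\mathbb E_n(Xh)(Xh)^\top\succeq\frac12\mu^-\|h\|^2I$. The second says that the loss in (2) is no larger at $\theta^+$ than at $\theta_*$. The third is the definition of $N$. ∎

## S3 Probabilistic Analysis

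### S3.1 Bounding the distortion

**Lemma S.2 (averages of squares)** *Let $\mathcal T$ contain $0$ and lie in the ball of radius $2$ about $0$. Suppose that $F_0=0$ and $\|F_t-F_s\|_{\psi_2}\le\|t-s\|$ on $\mathcal T$. Then, for $n$ independent copies of this process,*

$$\Big\|\sup_{t\in\mathcal T}|(\mathbb E_n-\mathbb E)F_t^2|\Big\|_{L_q}\le C(\beta+\beta^2),\qquad\beta=\frac{w(\mathcal T)+\sqrt q}{\sqrt n}.$$

*Proof:* Since $\mathbb EF_t^2\le2\|F_t\|_{\psi_2}^2\le8$, the process

$$Z_t=\sqrt{16+(\mathbb E_n-\mathbb E)F_t^2}$$

is well defined and satisfies $Z_t\ge1$ and $Z_t^2\ge(\mathbb E_n+\mathbb E)F_t^2$. With $G=F_t-F_s$ and $H=F_t+F_s$,

$$Z_t-Z_s=\frac{(\mathbb E_n-\mathbb E)GH}{Z_t+Z_s}.$$

We claim that $\|Z_t-Z_s\|_{L_k}\le C\|t-s\|\sqrt{k/n}$ for every $k\ge1$. For $k\le n$ this follows from (S.2), since the denominator is at least $1$ and $\|H\|_{\psi_2}\le4$.

For $k>n$, the Cauchy–Schwarz and triangle inequalities for the positive functional $\mathbb E_n+\mathbb E$ give

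$$|(\mathbb E_n-\mathbb E)GH|\le(\mathbb E_n+\mathbb E)|GH|\le\sqrt{(\mathbb E_n+\mathbb E)G^2}\,\,(Z_t+Z_s).$$

Thus $(Z_t-Z_s)^2\le2\mathbb EG^2+(\mathbb E_n-\mathbb E)G^2$. By (S.2), the right side has $L_k$ norm at most $C\|t-s\|^2k/n$, which proves the claim.

So (S.1) applies with $L=C/\sqrt n$. As $Z_0=4$, the variable $V=\sup_t|Z_t-4|$ satisfies $\|V\|_{L_{2q}}\le C\beta$. Finally, $|(\mathbb E_n-\mathbb E)F_t^2|=|Z_t^2-16|\le8V+V^2$. ∎

From now on, let

$$\epsilon=C_*K^2\,\frac{\sqrt m+w}{\sqrt n},$$

where $C_*\ge1$ is fixed by the next proof.

**Lemma S.3 (distortion)** *Assume (A1), (A2) and $\epsilon\le1/2$. Then $\|D\|_{L_m}\le\epsilon/e$. In particular, $D\le\epsilon$ with probability at least $1-e^{-m}$.*

*Proof:* Let $\mathbb B$ be the unit ball of $\mathbb R^m$. For $t=(a,b,h)\in\mathcal T=\mathbb B\times\mathbb B\times\mathcal S$, put

$$F_t=a^\top\tilde\eta+b^\top Xh/\sqrt{\mu^-}.$$

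Consider any marginal $F=v^\top(c\eta-Xu)$ of a vector in (S.3). By (A1) and (A2),

$$\mathbb EF^2\ge\|c\Sigma_*^{1/2}v\|^2+\mu^-\|u\|^2\|v\|^2 .$$

If $\mathbb EF^2=0$, then $F$ vanishes identically. If $\mathbb EF^2=1$, then $F=F_t$ for

$$t=\big(c\Sigma_*^{1/2}v,\ -\sqrt{\mu^-}\|u\|v,\ u/\|u\|\big)\in\mathcal T,$$

with the convention $0/0=0$. Rescaling $v$ therefore shows that $D\le\sup_{t\in\mathcal T}|(\mathbb E_n-\mathbb E)F_t^2|$.

We have $w(\mathcal T)\le2\sqrt m+w$ and

$$\|F_t-F_{t'}\|_{\psi_2}\le K\big(\|a-a'\|+\|b-b'\|+\|h-h'\|\big)\le2K\|t-t'\|.$$

Apply Lemma S.2 to $F_t/(2K)$ with $q=m$. Since $\beta\le3(\sqrt m+w)/\sqrt n\le3$, we get $\|D\|_{L_m}\le CK^2(\sqrt m+w)/\sqrt n$. Take $C_*\ge eC$. ∎

### S3.2 Bounding the score

**Lemma S.4 (score)** *Assume (A1), (A2), $\epsilon\le1/2$ and $1\le q\le m$. Let $\mathcal L$ be a nonempty deterministic set of $m\times m$ matrices of Frobenius norm at most $2$. With probability at least $1-e^{-q}$,*

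$$\sup_{\Lambda\in\mathcal L}N(\Lambda)\le C\kappa\sqrt{\mu^+/n}\,\big(w(\mathcal L)+w+\sqrt q\big).$$

*Proof:* The variables $\tilde\eta_i^\top\Lambda X_ih$ are centered. By symmetrization and Markov's inequality, it suffices to bound the $L_q$ norm of $\sup_{\mathcal L\times\mathcal S}|Z_{\Lambda,h}|$, where

$$Z_{\Lambda,h}=\frac1n\sum_{i=1}^n\xi_i\,\tilde\eta_i^\top\Lambda X_ih .$$

Let $R=\|\mathbb E_n\tilde\eta\tilde\eta^\top\|^{1/2}$ and condition on the noise. For all $\Lambda$ and $h$, Hoeffding's inequality and (A1) give

$$\|Z_{\Lambda,h}\|_{\psi_2}\le C\kappa\sqrt{\mu^+/n}\,\big(\mathbb E_n\|\Lambda^\top\tilde\eta\|^2\big)^{1/2}\|h\|\le C\kappa\sqrt{\mu^+/n}\,R\,\|\Lambda\|_F\|h\|.$$

Since $Z_{\Lambda,h}-Z_{\Lambda',h'}=Z_{\Lambda-\Lambda',h}+Z_{\Lambda',h-h'}$, inequality (S.1) applies conditionally with $L=C\kappa\sqrt{\mu^+/n}\,R$. The set $\mathcal L\times\mathcal S$ has width $w(\mathcal L)+w$ and diameter at most $5$, and $Z_{\Lambda,0}=0$. The conditional $L_q$ norm is thus at most $R$ times the asserted bound.

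It remains to integrate over the noise. Taking $u=0$ in (S.3) gives $R^2\le1+D$, so $\|R\|_{L_q}\le2$ by Lemma S.3. ∎

## S4 Proofs of Theorems 1 and 2

We fix $C_1$ large enough for (S.5) and (S.6) below, whose constants do not depend on $C_0$, and then take $C_0$ large. By (4), either sample size condition gives $\epsilon\le1/2$. Since $\operatorname{Tr}\Sigma_*^{-1}\ge m/\sigma_*^+$, we have $\chi_n^2/e_0^2\le M/(nm)$. Also $w\le m+w(\mathcal C)$, so in both theorems

$$\rho_n^2\le\frac{C_1^2M(m+w(\mathcal C))^2}{nm}\le\frac{4C_1^2}{C_0}\le\frac1{16}.$$

Each proof works on the intersection of $\{D\le\epsilon\}$ with one event from Lemma S.4. Neither event depends on $\theta$. We use $W$ and $r$ as in Lemma S.1.

**Proof of Theorem 1.** Let $\mathcal L$ be the Frobenius ball of radius $2$, so that $w(\mathcal L)\le2m$. Apply Lemma S.4 with $q=m$.

For any $\theta\in\mathcal R$, (S.4) gives $\Sigma_*\preceq2W^{-1}$, and hence

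$$\|\Sigma_*^{1/2}W\|_F^2=\operatorname{Tr}(W\Sigma_*W)\le2\operatorname{Tr}W .$$

Thus $\Sigma_*^{1/2}W/\sqrt{\operatorname{Tr}W}\in\mathcal L$. Lemma S.4, (4) and the two parts of (S.4) now yield

$$\|\theta^+-\theta_*\|\le\frac{C\kappa\sqrt{\mu^+}\,(m+w(\mathcal C))}{\mu^-\sqrt{n\operatorname{Tr}W}}\le\alpha\sqrt{1+r^2}\le\alpha+\rho_n\|\theta-\theta_*\|.\tag{S.5}$$

Subtract $e_{\min}=\alpha+\rho_ne_{\min}$ from both sides and iterate to obtain (3). The failure probability is at most $2e^{-m}$. ∎

**Proof of Theorem 2.** For $C_0$ large, the conditions $n\ge C_0K^4m^3/w^2$ and $n\ge C_0K^4m^2$ give $\epsilon m\le w$. Put

$$Y=e_0\Sigma_*^{-1/2}X,\qquad B_u=I+\mathbb E(Yu)(Yu)^\top,\qquad J=\frac{\Sigma_*^{-1/2}}{\sqrt{\operatorname{Tr}\Sigma_*^{-1}}},$$

and define the deterministic set

$$\mathcal L=\{B_u^{-1}J+\Delta:\ u\in\mathcal S,\ \|\Delta\|_F\le2\epsilon\}.$$

Since $B_u\succeq I$ and $\|J\|_F=1$, its elements have Frobenius norm at most $2$.

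*The set has small width.* By (A1), $\|v^\top Yu\|_{L_2}\le\|v\|\|u\|$. For a unit vector $v$ and $u,u'\in\mathcal S$, Cauchy–Schwarz gives

$$|v^\top(B_u-B_{u'})v|=\big|\mathbb E\big[v^\top Y(u-u')\cdot v^\top Y(u+u')\big]\big|\le2\|u-u'\|.$$

The identity $B_u^{-1}-B_{u'}^{-1}=B_u^{-1}(B_{u'}-B_u)B_{u'}^{-1}$ then shows that $u\mapsto B_u^{-1}J$ is $2$-Lipschitz in Frobenius norm. Apply (S.1) with $q=1$ to the Gaussian process $\langle g,B_u^{-1}J\rangle$, and add the width of the ball of radius $2\epsilon$. By (4),

$$w(\mathcal L)\le C(w+1)+2\epsilon m\le Cw .$$

*The set contains the weights.* Let $\theta\in\mathcal R$ satisfy $r\le1$, and write $\theta=\theta_*+e_0u$ with $u\in\mathcal S$. Then $\Sigma(\theta)=\Sigma_*^{1/2}B_u\Sigma_*^{1/2}$, so inverting (S.3) gives

$$\frac{B_u^{-1}}{1+\epsilon}\preceq\Sigma_*^{1/2}W\Sigma_*^{1/2}\preceq\frac{B_u^{-1}}{1-\epsilon}.$$

The middle matrix is therefore within $2\epsilon$ of $B_u^{-1}$ in operator norm. Multiplying on the right by $J$ shows that $\Sigma_*^{1/2}W/\sqrt{\operatorname{Tr}\Sigma_*^{-1}}\in\mathcal L$.

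*Conclusion.* Apply Lemma S.4 with $q=\min\{m,9w^2\}$, which is at least $1$ by (4). Since $r\le1$, (S.4) gives $\operatorname{Tr}W\ge\frac14\operatorname{Tr}\Sigma_*^{-1}$ and then

$$\|\theta^+-\theta_*\|\le\frac{16\sup_{\Lambda\in\mathcal L}N(\Lambda)}{\mu^-\sqrt{\operatorname{Tr}\Sigma_*^{-1}}}\le C_1\chi_nw=\alpha .\tag{S.6}$$

As $\alpha=\rho_ne_0\le e_0$, the point $\theta^+$ is again within $e_0$ of $\theta_*$, so (S.6) holds in every round. In particular $\|\theta^+-\theta_*\|\le\alpha+\rho_n\|\theta-\theta_*\|$ along the iterates, and (3) follows as before. The failure probability is at most $e^{-m}+e^{-q}\le2\exp(-\min\{m,w^2\})$. ∎
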